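# A direct proof of the sample splitting theorem for Markov chains

Claude

*Autonomous unpublished manuscript*

Schick (2001) showed that sample splitting yields estimates with a prescribed influence function for a stationary Markov chain whose transition probabilities approach the stationary law in mean total variation. He requires a growing gap of length $o(\sqrt n)$ between the parts of the sample, and an estimated influence function whose conditional bias and mean square error on an independent sample are negligible. We give a short, self-contained proof of this theorem. It rests on two inequalities, each obtained by iterated integration, and uses no contiguity, coupling, stopping times or martingale limit theorems. The proof gives a finite-sample bound. It also shows that, for chains with a transition density, the ergodicity assumption can be dropped and the gap can stay bounded. Schick's versions for geometrically ergodic chains, several parts and semi-parametric models are also proved under his assumptions.

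*Keywords:* asymptotically linear estimate; cross-fitting; influence function; sample splitting; semi-parametric models; stationary Markov chains.

## 1. Introduction

We observe $X_0,\dots,X_n$ from a stationary Markov chain with transition kernel $M$ and marginal law $F$. The state space $S$ carries a countably generated $\sigma$-field $\mathcal S$. Given a measurable $h:S^2\to\mathbb R^d$ with $E\|h(X_0,X_1)\|<\infty$, typically unknown, one wants statistics $Z_n$ for which

$$
\sqrt n\Big(Z_n-\frac1n\sum_{j=1}^n h(X_{j-1},X_j)\Big)\xrightarrow{P}0. \tag{1.1}
$$

For independent observations this is achieved by estimating $h$ from one part of the sample and averaging the estimate over another; see Bickel (1982), Schick (1986) and Klaassen (1987). Schick (2001) carried the method over to Markov chains, for square-integrable $h$, under the condition

$$
\int F(dx)\sup_{B\in\mathcal S}|M^t(x,B)-F(B)|\to0\quad\text{as }t\to\infty. \tag{B0}
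$$

His basic result is his Theorem 3.2. His Theorems 3.4, 3.5 and 7.1 adapt it to geometrically ergodic chains, estimated matrix factors and semi-parametric models. We prove all four.

Schick's proof first conditions on the states at both ends of the gap, to show that the law of the two parts and the product of their laws are mutually contiguous. A construction lemma then reduces the problem to independent parts. For these he forms scalar martingale difference arrays in an enlarged filtration, and quotes the fact that their sums vanish in probability if their summed conditional variances do. His Theorem 3.4 needs, in addition, the solution of the Poisson equation in a weighted Banach space and the martingale representation of Gordin (1969).

We know of no other proof of these theorems. Related later work separates the parts by mixing coefficients (Lunde 2019) or by Strassen's coupling (Semenova *et al.* 2023). Balkus *et al.* (2026) study random splits under a central limit assumption and a rate for the mean square error. Ciganovic *et al.* (2026) use adjacent blocks and assume that the bias given the training blocks is negligible.

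We keep Schick's plan of comparing with independent parts, centring the summands and neglecting the gap. The simplification lies in what is needed to carry it out. The comparison becomes a one-sided inequality that conditions only on the past. The martingale limit theorem is replaced by $1+v\le e^v$. The theorem is then read off from one bound with a term for each hypothesis. For his Theorem 3.4, a sum of covariances replaces the Poisson equation and all martingale arguments. Our two inequalities are of known types, and their sources are given after their proofs.

Section 2 contains the two inequalities. Together with the proof of Theorem 3.1, they form the whole proof of the basic result. The rest of Section 3 treats geometrically ergodic chains. Section 4 covers several parts and matrix factors, and Section 5 semi-parametric models. Section 6 shows that the weakened form of (B0) used in the proof holds for all chains with a transition density, and that Theorem 3.1 fails without it.

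## 2. Two inequalities

Write $\mathbf X_N=(X_0,\dots,X_N)$, and let $\tilde{\mathbf X}_N$ be an independent copy of it. For a measurable function $g$ on $S^2$ put

$$
A_Ng=\frac1N\sum_{j=1}^Ng(X_{j-1},X_j),\qquad Mg(x)=\int M(x,dy)g(x,y),\qquad T_Ng=\sqrt N\,A_N(g-Mg).
$$

Here $Mg$ is viewed as a function on $S^2$ that ignores its second argument. We set $Mg(x)=0$ where a vector-valued integral does not exist, and we allow $M\|g\|^2$ to be infinite. The size of a random vector $Y$ is measured by

$$
\rho(Y)=E(1\wedge\|Y\|).
$$

This functional is subadditive, and $\rho(Y_n)\to0$ if and only if $Y_n\xrightarrow{P}0$.

For $L\ge1$ and a positive integer $t$, let

$$
\beta_L(t)=\int F(dx)\sup_{B\in\mathcal S}\big(M^t(x,B)-LF(B)\big).
$$

The supremum is measurable, since $B$ may be restricted to a countable algebra generating $\mathcal S$. Condition (B0) says that $\beta_1(t)\to0$. A reader who wants only Schick's statements may take $L=1$ throughout.

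**Lemma 2.1.** *If $f$ is measurable with values in $[0,1]$, then*

$$
Ef(\mathbf X_p;X_{p+t},\dots,X_{p+t+N})\le L\,Ef(\mathbf X_p;\tilde{\mathbf X}_N)+\beta_L(t),
$$

*where $\tilde{\mathbf X}_N$ is independent of the chain.*

**Proof.** Condition on $\mathbf X_p=u=(u_0,\dots,u_p)$, and let $k(y)$ be the mean of $f(u;\cdot)$ for a chain started at $y$. The two conditional means are $\int M^t(u_p,dy)k(y)$ and $\int k\,dF$. Since $k=\int_0^1 1\{k>s\}\,ds$,

$$
\int M^t(u_p,dy)k(y)-L\int k\,dF\le\sup_{B\in\mathcal S}\big(M^t(u_p,B)-LF(B)\big). \tag{2.1}
$$

Now integrate over $u$. $\square$

**Lemma 2.2.** *For every measurable $g:S^2\to\mathbb R^d$,*

$$
\rho(T_Ng)^2\le E\big(1\wedge\|T_Ng\|^2\big)\le2\rho\big(A_NM\|g\|^2\big).
$$

**Proof.** The first inequality is Jensen's. Put $\xi=(g-Mg)/\sqrt N$ and $v=M\|g\|^2/N$. If $v(x)<\infty$, then for every $s\in\mathbb R^d$,

$$
\int M(x,dy)\,e^{-v(x)}\big(1+\|s+\xi(x,y)\|^2\big)\le e^{-v(x)}\big(1+\|s\|^2+v(x)\big)\le1+\|s\|^2 .
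$$

If $v(x)=\infty$, the integral is zero. Let $w=\prod_{j=1}^Ne^{-v(X_{j-1})}$. Integrating out $X_N,\dots,X_1$ in turn gives $E[w(1+\|T_Ng\|^2)]\le1$. As $0\le w\le 1$,

$$
E\big(1\wedge\|T_Ng\|^2\big)\le E\big(w\|T_Ng\|^2\big)+E(1-w)\le2E(1-w).
$$

Finally, $1-w\le1\wedge A_NM\|g\|^2$. $\square$

By Fubini's theorem, Lemma 2.2 remains true if $g$ also depends measurably on a random element independent of the chain.

**Remark.** With $L=1$, Lemma 2.1 is the classical bound on the absolute regularity coefficient of a Markov chain (Davydov 1973), which also underlies Schick's contiguity lemma. Bounds with a factor and an additive error appear as approximate max-information in Dwork *et al.* (2015). Balkus *et al.* (2026) use a related truncation of a likelihood ratio. Lemma 2.2 belongs to the concave function inequalities of Burkholder (1973), Pratelli (1975) and Lenglart (1977), which are usually proved by stopping. The device of discounting by conditional variances is borrowed from the almost supermartingale argument of Robbins and Siegmund (1971).

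## 3. The 2-split

Write $n=2m_n+t_n$, where $m=m_n$ and $t=t_n$ are positive integers for large $n$. The two parts of the sample are $\mathbf X_{n,1}=(X_0,\dots,X_m)$ and $\mathbf X_{n,2}=(X_{m+t},\dots,X_n)$. Given measurable functions $h_N:S^2\times S^{N+1}\to\mathbb R^d$, Schick's estimate is

$$
Z_n=\frac1{2m}\sum_{j=1}^{m}h_m(X_{j-1},X_j;\mathbf X_{n,2})+\frac1{2m}\sum_{j=n-m+1}^{n}h_m(X_{j-1},X_j;\mathbf X_{n,1}). \tag{3.1}
$$

Let $g_N(x,y)=h_N(x,y;\tilde{\mathbf X}_N)-h(x,y)$ be the error made when $h$ is estimated from an independent sample. Our condition on the gap is

$$
\lim_{L\to\infty}\limsup_{n\to\infty}\beta_L(t_n)=0. \tag{G}
$$

Since $\beta_L\le\beta_1$, it holds under Schick's assumptions (B0) and $t_n\to\infty$. Conditions (3.2) and (3.3) below are his (3.5) and (3.6). The following result therefore contains his Theorem 3.2.

**Theorem 3.1.** *Suppose that (G) holds, that $t_n/\sqrt n\to0$, and that*

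$$
\sqrt N\,A_NMg_N\xrightarrow{P}0, \tag{3.2}
$$

$$
A_NM\|g_N\|^2\xrightarrow{P}0. \tag{3.3}
$$

*Then $\sqrt N A_Ng_N\xrightarrow{P}0$, and the estimate (3.1) satisfies (1.1).*

**Proof.** Let $a_N$ and $b_N$ be the values of $\rho$ at the left-hand sides of (3.2) and (3.3). Since $\sqrt NA_Ng_N=\sqrt NA_NMg_N+T_Ng_N$, Lemma 2.2 gives

$$
\rho(\sqrt NA_Ng_N)\le a_N+\sqrt{2b_N}\to0. \tag{3.4}
$$

For $u,u'\in S^{m+1}$ put

$$
D(u,u')=\frac1{\sqrt m}\sum_{j=1}^m\big(h_m(u_{j-1},u_j;u')-h(u_{j-1},u_j)\big).
$$

Then

$$
\sqrt n(Z_n-A_nh)=\sqrt{\frac n{4m}}\big(D(\mathbf X_{n,1},\mathbf X_{n,2})+D(\mathbf X_{n,2},\mathbf X_{n,1})\big)+\sqrt n\sum_{j=1}^n\Big(c_j-\frac1n\Big)h(X_{j-1},X_j),
$$

where $c_j=1/(2m)$ for the indices occurring in (3.1) and $c_j=0$ for the other $t$ indices. We have $\sum_j|c_j-1/n|=2t/n$, and $n\le4m$ for large $n$.

Apply Lemma 2.1 to $f(u;u')=1\wedge(\|D(u,u')\|+\|D(u',u)\|)$. For independent parts, both values of $D$ are distributed as $\sqrt mA_mg_m$. Hence

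$$
\rho\big(\sqrt n(Z_n-A_nh)\big)\le2L\,\rho(\sqrt mA_mg_m)+\beta_L(t)+\frac{2t}{\sqrt n}E\|h(X_0,X_1)\|. \tag{3.5}
$$

Let $n\to\infty$ and then $L\to\infty$. $\square$

**Remark.** Inequalities (3.4) and (3.5) use no asymptotic assumption. Whenever $n=2m+t$ with $1\le t\le2m$, and for every $L\ge1$, they give

$$
\rho\big(\sqrt n(Z_n-A_nh)\big)\le2La_m+2L\sqrt{2b_m}+\beta_L(t)+\frac{2t}{\sqrt n}E\|h(X_0,X_1)\|.
$$

We turn to Schick's Theorem 3.4. Let $\mu$ be the law of $(X_0,X_1)$. For a measurable $V:S\to[1,\infty)$, the chain is *geometrically $V$-uniformly ergodic* if there are $\kappa<\infty$ and $\alpha\in(0,1)$ such that

$$
\Big|\int M^t(x,dy)k(y)-\int k\,dF\Big|\le\kappa\alpha^tV(x) \tag{3.6}
$$

for all $x$, all $t\ge1$ and all measurable $k$ with $|k|\le V$. After enlarging $\kappa$, this holds for $t=0$ too. Put $\bar V(x,y)=V(x)+V(y)$. Schick uses as envelope a finite sum of products $V(x)^aV(y)^{1-a}$ with $0\le a\le1$. Each such product is at most $\bar V(x,y)$, so his assumptions imply those below.

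**Theorem 3.2.** *Let the chain be geometrically $V$-uniformly ergodic with $\int V^2dF<\infty$, and let $t_n\to\infty$ and $t_n/\sqrt n\to0$. Suppose that*

$$
\sup_{S^2}\frac{\|g_N\|}{\bar V}=O_p(1),\qquad\int\|g_N\|\,d\mu\xrightarrow{P}0,\qquad\sqrt N\int g_N\,d\mu\xrightarrow{P}0 .
$$

*Then the estimate (3.1) satisfies (1.1).*

**Proof.** Condition (3.6) implies (B0). By (3.5) it is enough to show that $\sqrt NA_Ng_N\xrightarrow{P}0$, and we may take $d=1$.

For $C,\eta>0$, let $\mathcal G$ be the class of measurable $g$ with $|g|\le C\bar V$ and $\int|g|\,d\mu\le\eta$. For $g\in\mathcal G$, let $\gamma_j$ be the covariance of $g(X_0,X_1)$ and $g(X_j,X_{j+1})$. Then

$$
|\gamma_j|\le\int g^2d\mu\le\sqrt\eta+C^2\int\bar V^2\,1\{C\bar V>\eta^{-1/2}\}\,d\mu=:\varepsilon(\eta),
$$

and $\varepsilon(\eta)\to0$ as $\eta\to0$. For $j\ge1$ we also have

$$
\gamma_j=E\Big[g(X_0,X_1)\Big(\int M^{j-1}(X_1,dy)Mg(y)-\int Mg\,dF\Big)\Big].
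$$

By (3.6) with $t=1$, $|Mg|\le C(1+\kappa+\int V\,dF)V$. A second use of (3.6), together with $\int V^2dF<\infty$, gives $|\gamma_j|\le C'\alpha^j$ for all $j\ge0$, where $C'$ does not depend on $g$ or $\eta$.

The variance of $\sqrt NA_Ng$ is at most $2\sum_{j\ge0}|\gamma_j|$. Chebyshev's inequality, applied conditionally on $\tilde{\mathbf X}_N$, therefore yields for $\delta>0$

$$
P\Big(\sqrt N\Big|A_Ng_N-\int g_N\,d\mu\Big|>\delta\Big)\le P(g_N\notin\mathcal G)+\frac2{\delta^2}\sum_{j\ge0}\big(\varepsilon(\eta)\wedge C'\alpha^j\big).
$$

Let $N\to\infty$, then $\eta\to0$, then $C\to\infty$. The right-hand side vanishes by the first two assumptions and dominated convergence. The third assumption completes the proof. $\square$

## 4. The $q$-split

Fix $q\ge2$. Let $m=m_n$ and $t=t_n$ be positive integers for large $n$, with

$$
qm_n+(q-1)t_n\le n\qquad\text{and}\qquad(n-qm_n)/\sqrt n\to0. \tag{4.1}
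$$

The $i$th part $\mathbf X_{n,i}$ consists of $m+1$ consecutive observations starting at time $(i-1)(m+t)$. Let $\mathbf Y_N$ consist of $q-1$ copies of $\mathbf X_N$ that are independent of each other and of the chain. For a measurable $\zeta_n:(S^{m+1})^q\to\mathbb R^d$, set

$$
Z_n=\frac1{q!}\sum_\pi\zeta_n(\mathbf X_{n,\pi(1)},\dots,\mathbf X_{n,\pi(q)}), \tag{4.2}
$$

where $\pi$ runs over the permutations of $1,\dots,q$. The next lemma contains Lemmas 3.1 and 6.2 of Schick (2001).

**Lemma 4.1.** *Assume (G) and (4.1). If $\sqrt m\,(\zeta_n(\mathbf X_m,\mathbf Y_m)-A_mh)\xrightarrow{P}0$, then the estimate (4.2) satisfies (1.1).*

**Proof.** Let $f_n$ be measurable $[0,1]$-valued functions of $i\le q$ parts, whose means tend to zero when the parts are independent copies of $\mathbf X_m$. We claim that $Ef_n(\mathbf X_{n,1},\dots,\mathbf X_{n,i})\to0$. This is trivial for $i=1$. For $i>1$, let $\bar f_n$ be obtained by integrating the last argument of $f_n$ against the law of $\mathbf X_m$. By Lemma 2.1,

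$$
Ef_n(\mathbf X_{n,1},\dots,\mathbf X_{n,i})\le L\,E\bar f_n(\mathbf X_{n,1},\dots,\mathbf X_{n,i-1})+\beta_L(t_n).
$$

For independent parts, $\bar f_n$ has the same mean as $f_n$. The claim thus follows from (G) by induction.

Apply the claim to the norm of the error in the hypothesis, truncated at 1, with its $q$ arguments in any fixed order. It shows that the summand for $\pi$ in (4.2) differs by $o_p(n^{-1/2})$ from the average of $h$ over the part $\mathbf X_{n,\pi(1)}$. Hence

$$
Z_n=\sum_{j=1}^nc_jh(X_{j-1},X_j)+o_p(n^{-1/2}),
$$

where $qm$ of the $c_j$ equal $1/(qm)$ and the others vanish. Since $h$ is integrable and $\sum_j|c_j-1/n|=2(n-qm)/n=o(n^{-1/2})$, we obtain (1.1). $\square$

Now let $h=W\phi$, with $W$ a $d\times l$ matrix and $\phi:S^2\to\mathbb R^l$ measurable. Consider measurable estimates

$$
\tilde W_N=W_N(\mathbf X_N,\mathbf Y_N),\qquad\tilde\phi_N(x,y)=\phi_N(x,y;\mathbf Y_N).
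$$

In the next lemma, $(F,M)$, $W$ and $\phi$ are allowed to depend on $N$. This will be needed in Section 5.

**Lemma 4.2.** *Suppose that*

$$
\limsup_N\big(\|W\|+E\|\phi(X_0,X_1)\|^2\big)<\infty, \tag{4.3}
$$

$$
\sqrt N\big(\tilde W_NA_NM\tilde\phi_N-WA_NM\phi\big)\xrightarrow{P}0, \tag{4.4}
$$

$$
\tilde W_N-W\xrightarrow{P}0\qquad\text{and}\qquad A_NM\|\tilde\phi_N-\phi\|^2\xrightarrow{P}0. \tag{4.5}
$$

*Then $\sqrt N(\tilde W_NA_N\tilde\phi_N-WA_N\phi)\xrightarrow{P}0$.*

**Proof.** By (4.3) and (4.5), all integrals in (4.4) exist with probability tending to one. When they do, the expression in the conclusion is the left-hand side of (4.4) plus

$$
\tilde W_NT_N(\tilde\phi_N-\phi)+(\tilde W_N-W)T_N\phi .
$$

Here $\tilde W_N=O_p(1)$, and $T_N(\tilde\phi_N-\phi)\xrightarrow{P}0$ by Lemma 2.2. The same lemma applied to $\phi/K$ gives $P(\|T_N\phi\|\ge K)\le2K^{-2}E\|\phi(X_0,X_1)\|^2$. So $T_N\phi=O_p(1)$, and both terms vanish in probability. $\square$

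The two lemmas together give the following result. Its case $q=2$ contains Schick's Theorem 3.5.

**Theorem 4.3.** *Let $(F,M)$, $W$ and $\phi$ be fixed, and assume (G), (4.1) and (4.3)–(4.5). Then the estimate (4.2) with $\zeta_n(\mathbf X_m,\mathbf Y_m)=\tilde W_mA_m\tilde\phi_m$ satisfies (1.1) with $h=W\phi$.*

## 5. Semi-parametric models

Let $\Theta\subset\mathbb R^d$ be open. Under $P_\vartheta$, $\vartheta\in\Theta$, the chain and its independent copies are stationary with kernel $M_\vartheta$. The true parameter is $\theta$. For each $\vartheta$ we are given a $d\times l$ matrix $W(\vartheta)$ and a function $\phi_\vartheta:S^2\to\mathbb R^l$ with $M_\vartheta\phi_\vartheta=0$ and $E_\vartheta\|\phi_\vartheta(X_0,X_1)\|^2<\infty$. Put

$$
h_\vartheta=\vartheta+W(\vartheta)\phi_\vartheta .
$$

The estimates $\tilde W_N(\vartheta)$ and $\tilde\phi_{N,\vartheta}$ are as in Section 4, but now also depend measurably on $\vartheta$. Define

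$$
z_N(\vartheta;\mathbf X_N,\mathbf Y_N)=\vartheta+\tilde W_N(\vartheta)A_N\tilde\phi_{N,\vartheta},
$$

and let $Z_n(\vartheta)$ be (4.2) with $\zeta_n=z_{m_n}(\vartheta;\cdot)$. Schick's estimate is $Z_n(U_n)$, where $U_n$ is a preliminary estimate discretized as in LeCam (1960).

Let $\Theta_n(c)=\{\vartheta\in\Theta:\sqrt n\|\vartheta-\theta\|\le c\}$. A sequence $\langle\theta_n\rangle$ is *local* if there is a $c$ with $\theta_n\in\Theta_n(c)$ for all $n$. We use the following conditions.

(A1) For each $\varepsilon>0$ there are constants $c$ and $K$ such that, for each $n$, on an event of $P_\theta$-probability at least $1-\varepsilon$, the estimate $U_n$ takes at most $K$ values, all in $\Theta_n(c)$.

(A2) Along each local sequence, $\sqrt NA_N(h_{\theta_N}-h_\theta)\to0$ in $P_\theta$-probability.

(A3) Along each local sequence and for measurable sets $B_N$, $P_{\theta_N}(\mathbf X_N\in B_N)\to0$ implies $P_\theta(\mathbf X_N\in B_N)\to0$.

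The first two restate Schick's conditions of the same names. The third is one half of his assumption (A3) of mutual contiguity. His (7.6)–(7.9) are our (4.3)–(4.5) at $\theta_N$, so the next result contains his Theorem 7.1.

**Theorem 5.1.** *Assume (G) under $P_\theta$, (4.1) and (A1)–(A3). Suppose that, for each local sequence, (4.3)–(4.5) hold under $P_{\theta_N}$ with all objects evaluated at $\theta_N$. Then*

$$
\sqrt n\big(Z_n(U_n)-\theta-W(\theta)A_n\phi_\theta\big)\xrightarrow{P_\theta}0 .
$$

**Proof.** Let $\langle\theta_N\rangle$ be local. By Lemma 4.2, the variable

$$
1\wedge\sqrt N\big\|z_N(\theta_N;\mathbf X_N,\mathbf Y_N)-A_Nh_{\theta_N}\big\|
$$

has $P_{\theta_N}$-mean tending to zero. By (A3), $[0,1]$-valued functions of $\mathbf X_N$ whose $P_{\theta_N}$-means tend to zero also have $P_\theta$-means tending to zero. Apply this to each of the $q$ independent samples in turn, with the others integrated out. It follows that the $P_\theta$-mean of the displayed variable tends to zero.

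By (A2) we may now replace $h_{\theta_N}$ by $h_\theta$. As the local sequence was arbitrary, we have for every $c$

$$
\sup_{\vartheta\in\Theta_N(c)}E_\theta\Big(1\wedge\sqrt N\big\|z_N(\vartheta;\mathbf X_N,\mathbf Y_N)-A_Nh_\theta\big\|\Big)\to0 .
$$

Put $\Delta_n(\vartheta)=\sqrt n(Z_n(\vartheta)-A_nh_\theta)$. Since $\Theta_n(c)\subset\Theta_{m_n}(c)$, Lemma 4.1 gives $\Delta_n(\vartheta_n)\to0$ in $P_\theta$-probability for every choice of $\vartheta_n\in\Theta_n(c)$. With $\varepsilon$, $c$ and $K$ as in (A1), and for $\delta>0$,

$$
P_\theta(\|\Delta_n(U_n)\|>\delta)\le\varepsilon+K\sup_{\vartheta\in\Theta_n(c)}P_\theta(\|\Delta_n(\vartheta)\|>\delta)\to\varepsilon .
$$

Since $\varepsilon$ is arbitrary, this proves the theorem. $\square$

## 6. The condition on the gap

Nothing in this section is needed for Schick's theorems. It describes the range of the proof just given. We shall use that $\beta_L(t)$ is non-increasing in $t$, which follows from (2.1) with $k=M(\cdot,B)$.

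**Lemma 6.1.** *If all the laws $M(x,\cdot)$ have densities with respect to one $\sigma$-finite measure, then (G) holds for every sequence of positive integers $\langle t_n\rangle$.*

**Proof.** By stationarity, $F$ has a density $f$ with respect to that measure, and $M(x,\{f=0\})=0$ for $F$-almost all $x$. For such $x$, the law $M(x,\cdot)$ has a density $p_x$ with respect to $F$, and

$$
\sup_B\big(M(x,B)-LF(B)\big)=\int(p_x-L)^+dF\to0\quad\text{as }L\to\infty .
$$

By dominated convergence, $\sup_t\beta_L(t)=\beta_L(1)\to0$. $\square$

**Remark.** For such chains Theorem 3.1 applies with $m_n=\lfloor(n-1)/2\rfloor$, so that at most one observation is left out. The chains in the three applications of Schick (2001) are of this kind. The lemma also covers cases in which his mutual contiguity is false. For example, the chain that alternates between two states has $\beta_2(t)=0$. Yet an independent second part is out of phase with the first with probability $1/2$, while the actual second part never is.

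**Theorem 6.2.** *Let $n=2m_n+t_n$ with $t_n\ge1$ and $t_n/\sqrt n\to0$. If (G) fails, then there are real-valued functions $h_N$ that satisfy (3.2) and (3.3) with $h=0$, but for which the estimate (3.1) violates (1.1).*

**Proof.** There is an $\varepsilon>0$ with $\limsup_n\beta_L(t_n)>2\varepsilon$ for all $L$. Let $\tau=\liminf t_n\le\infty$. By monotonicity, $\beta_L(t)>2\varepsilon$ for all $L$ and all positive integers $t\le\tau$.

Fix such a $t$, and enumerate a countable algebra generating $\mathcal S$. Let $B_x$ be its first member for which $M^t(x,B)-LF(B)$ is within $\varepsilon$ of its supremum. The set $\Gamma_L=\{(x,y):y\in B_x\}$ is measurable, and

$$
P\big((X_0,X_t)\in\Gamma_L\big)-L\,(F\times F)(\Gamma_L)\ge\varepsilon .
$$

In particular, $(F\times F)(\Gamma_L)\le1/L$. By the Borel–Cantelli lemma, $\limsup_i\Gamma_{2^i}$ is $F\times F$-null. By Fatou's lemma, it contains $(X_0,X_t)$ with probability at least $\varepsilon$.

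Let $\Gamma$ be the union of these null sets over $t\le\tau$, and put $h_N(x,y;u)=N1_\Gamma(y,u_0)$. Each pair $(X_j,\tilde X_0)$ has law $F\times F$, so the left-hand sides of (3.2) and (3.3) vanish almost surely. On the other hand, $Z_n\ge\frac121_\Gamma(X_{m_n},X_{m_n+t_n})$. Thus $P(Z_n\ge\frac12)\ge\varepsilon$ for the infinitely many $n$ with $t_n\le\tau$. $\square$
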